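\documentclass{article}

\usepackage{natbib}
\setcitestyle{authoryear,round}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[subsection]

\def\E{\mathbb{E}}
\def\1{\mathbf{1}}
\def\X{\mathsf{X}}
\def\C{\mathsf{C}}
\def\Ic{\mathcal{I}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\bA{\overleftarrow{A}}
\def\eps{\varepsilon}

\title{Sharp Edge Isoperimetry through Masked Dynamics:\\ Permutations and Perfect Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edge-isoperimetric problem has long been solved on the hypercube. On the symmetric group $S_n$, generated by all transpositions, Ben Efraim conjectured in 2009 that lexicographic initial segments are again optimal. We prove that every $A\subset S_n$ induces a graph of average degree at most $\binom k2-1+|A|/k!$, for every $k$. This settles the coset case of the conjecture: for all $n$ and $t$, the cosets of pointwise stabilizers of $t$ points are exactly the sets of size $(n-t)!$ with least boundary. Ellis, Filmus and Friedgut had proved their optimality for $n$ large compared with $t$. More generally, we obtain the conjecture exactly at every size $c\cdot k!$ with $c\le k+1$, and up to a factor $1+o(1)$ uniformly over all sizes. Its exact form at the other sizes is left open. The sharp inequality also holds for perfect matchings. The proof uses the martingale property of the score along the backward dynamics of a masked diffusion.
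\end{abstract}

\section{Introduction}

The edge-isoperimetric problem asks which vertex sets of a given size send the fewest edges to their complement. Initial segments of a lexicographic order are optimal on the hypercube \citep{harper,hart} and on products of complete graphs \citep{lindsey}. These results can be proved by splitting a set along one coordinate and arguing by induction.

The symmetric group has resisted this method. Join two permutations when they differ by a transposition. \citet{benefraim} conjectured that lexicographic segments are optimal in this graph too. The central case concerns the \emph{$t$-cosets}, obtained by prescribing the images of $t$ points: do they have the least boundary among sets of size $(n-t)!$? The spectral gap of \citet{ds} answers this for $t=1$, and \citet{eff17} answered it for $n$ large compared with $t$. We know of no earlier proof for general $t$. A comparison shows the difficulty. The product of cliques $K_2\square\cdots\square K_n$ has the same size and degree as the transposition graph, and both split into $n$ smaller copies joined pairwise by perfect matchings. Yet the product contains an $n$-clique, which is far denser than the conjecture allows. An induction that uses only the splitting must therefore fail.

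The missing constraint resembles an identity in the analysis of discrete diffusion models by \citet{cdpr}. Their key observation is that the score, a ratio of probabilities of neighbouring states, is a martingale along the backward dynamics up to an explicit factor. For masked diffusion this holds once the score is set to zero on unmasked coordinates. A similar property holds for the uniform law on a set of permutations, whose mean total score is the average induced degree. The martingale gives a good bound when unmasking splits the set evenly, and the classical induction gives one when it does not. A summation by parts shows that one of the two always suffices, with no loss in the constants. This solves the coset problem for all $n$ and $t$. Together with an expansion estimate for sets that are sparse in every $t$-coset, it also determines the least boundary asymptotically at every size.

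\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. For a vertex set $A$, $e(A)$ is the number of edges inside $A$ and $\partial A$ is the set of edges leaving it. In a $d$-regular graph, $|\partial A|=d|A|-2e(A)$. Norms and inner products refer to uniform probability measures.

\section{Switch graphs and masked diffusion}

\subsection{State spaces}

\subsubsection{Permutations and perfect matchings}

We view $x\in S_n$ as a perfect matching between $n$ positions and $n$ values. Our second state space is the set $\mathcal M_n$ of all perfect matchings of $2n$ points. The symbol $\X_n$ stands for either space, with $\beta=1$ for $S_n$ and $\beta=2$ for $\mathcal M_n$. The $2n$ matched points are called \emph{sites}. Two matchings are adjacent, written $x\sim y$, if they share exactly $n-2$ pairs. On $S_n$ this is the transposition graph. Put $m_0=1$, $d_0=0$ and, for $k\ge1$,
\[
q_k=\beta(k-1)+1,\qquad m_k=q_1\cdots q_k,\qquad d_k=\beta\binom k2 .
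\]
Then $\X_k$ is $d_k$-regular with $m_k$ vertices, and
\begin{equation}\label{eq:param}
d_k-d_{k-1}=q_k-1=2d_k/k .
\end{equation}
A \emph{face of rank $k$} is the set of matchings containing $n-k$ prescribed disjoint pairs. It induces a copy of $\X_k$. In $S_n$, the faces of rank $n-t$ are the $t$-cosets. The \emph{fibres} of $A\subset\X_n$ at a site $v$ are the nonempty classes obtained by sorting its members according to the partner of $v$.

\subsubsection{Two common properties}

\textbf{P1.} \emph{If $x$ does not contain an admissible pair $\{v,w\}$, then exactly one neighbour of $x$ contains it.}

Indeed, that neighbour must match $v$ with $w$ and match their former partners with each other.

\textbf{P2.} \emph{For $N\ge2$, the graph $\X_N$ is connected and the least nonzero eigenvalue of its Laplacian is $q_N$.}

This is due to \citet{ds} for permutations and to \citet{dh} for matchings. Applied to $\1_A$, it gives $|\partial A|\ge q_N|A|(1-|A|/m_N)$ for $A\subset\X_N$. By \eqref{eq:param}, every nonempty set $A$ in a face of rank $N\ge2$ therefore satisfies
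\begin{equation}\label{eq:gap}
2e(A)/|A|\le d_{N-1}-1+|A|/m_{N-1}.
\end{equation}

\subsection{Masked diffusion and its time reversal}\label{sec:mask}

Let $|A|\ge2$. The pairs common to all members of $A$ define the smallest face containing $A$. Let $N$ be its rank, and call the other $2N$ sites \emph{free}. At every free site, $A$ has at least two fibres.

Draw $X$ uniformly from $A$. The forward process masks the $N$ free pairs of $X$ one at a time, in uniformly random order. Its time reversal starts with all free sites masked. At each step it chooses a masked site uniformly and reveals the pair of $X$ containing it. Let $\Fc_s$ be generated by the first $s$ chosen sites and revealed pairs. Given $\Fc_s$, the law $\mu_s$ of $X$ is uniform on the set $\bA_s$ of members of $A$ that contain the revealed pairs. For $y\sim X$, its \emph{score} is
\begin{equation}\label{eq:score}
u_s(X,y)=\frac{\mu_s(y)}{\mu_s(X)}
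=\1_A(y)\,\1\{\text{both pairs of $X\setminus y$ are masked after $s$ steps}\}.
\end{equation}
Writing $\Ic(B)=2e(B)/|B|$ for the average degree of a nonempty set $B$, we have
\begin{equation}\label{eq:meanscore}
\Ic(\bA_s)=\E\Big[\sum_{y\sim X}u_s(X,y)\,\Big|\,\Fc_s\Big].
\end{equation}

\section{Main results}

\subsection{Permutations}

Order $S_n$ lexicographically by $(x(1),\dots,x(n))$, and let $L_m$ consist of its first $m$ elements. Ben Efraim's conjecture states that $|\partial A|\ge|\partial L_{|A|}|$ for every $A\subset S_n$. Reversing the values maps the complement of $L_m$ onto $L_{n!-m}$, so the statements for sizes $m$ and $n!-m$ are equivalent.

\begin{theorem}\label{thm:main}
For every $A\subset S_n$ and every integer $k\ge1$,
\begin{equation}\label{eq:main}
|\partial A|\ge|A|\left(\binom n2-\binom k2+1-\frac{|A|}{k!}\right).
\end{equation}
Equality holds for $A=L_{c\,k!}$ when $k<n$ and $c\in[k+1]$. Hence Ben Efraim's conjecture holds at all these sizes $c\,k!$, and at the sizes $n!-c\,k!$.
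\end{theorem}

For cosets we also identify all the minimizers.

\begin{theorem}\label{thm:coset}
Let $0\le t<n$ and let $A\subset S_n$ have size $(n-t)!$. Then
\[
|\partial A|\ge t\Big(n-\frac{t+1}2\Big)(n-t)!,
\]
with equality if and only if $A$ is a $t$-coset.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:coset}]
See Section \ref{sec:sharp}.
\end{proof}

\begin{remark}
The case $k=n-1$ of \eqref{eq:main} is the spectral gap bound. The theorem says that the bound \eqref{eq:gap} on average degrees, which the gap gives inside $S_{k+1}$, remains valid in every larger symmetric group.
\end{remark}

We turn to arbitrary sizes. The first estimate is explicit and holds for all $n$.

\begin{theorem}\label{thm:factor}
Let $A\subset S_n$ with $1\le|A|\le n!/2$. Choose $k\ge1$ with $k!\le|A|<(k+1)!$, and put $t=n-k$ and $r=|A|/k!$. Then
\[
|\partial L_{|A|}|\le\Big(1+\frac1{2t\max\{2,r\}}\Big)|\partial A|\le\frac54\,|\partial A| .
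\]
\end{theorem}

The factor tends to $1$ when $rt\to\infty$. A further argument covers bounded $rt$ and gives the asymptotic form of the whole conjecture.

\begin{theorem}\label{thm:asymp}
We have
\[
\lim_{n\to\infty}\ \min_{\emptyset\ne A\subsetneq S_n}\frac{|\partial A|}{|\partial L_{|A|}|}=1 .
\]
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:factor} and \ref{thm:asymp}]
See Section \ref{sec:all}.
\end{proof}

\subsection{Perfect matchings}

\begin{theorem}\label{thm:match}
For every $A\subset\mathcal M_n$ and every integer $k\ge1$,
\[
|\partial A|\ge|A|\left(n(n-1)-k(k-1)+1-\frac{|A|}{(2k-1)!!}\right).
\]
The bound is attained at every size $c\,(2k-1)!!$ with $k<n$ and $c\in[2k+1]$. For $k\le n$, the minimizers of size $(2k-1)!!$ are exactly the faces of rank $k$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:match}]
See Section \ref{sec:sharp}.
\end{proof}

\section{Related works}

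\paragraph*{Isoperimetry of the transposition graph}
The conjecture comes from the thesis of \citet{benefraim}. For multiples of $(n-1)!$ it follows from \citet{ds}, and \citet{eff15} studied sets that nearly attain that spectral bound. The closest work is \citet{eff17}. It combines an eigenvalue inequality for sets of size $n!/\mathrm{poly}(n)$ with a structure theorem for Boolean functions of nearly low degree, and obtains the conjecture at size $(n-t)!$ for $n$ large compared with $t$. Theorem \ref{thm:coset} removes that restriction.

\paragraph*{Functional inequalities and hypercontractivity}
The logarithmic Sobolev inequality of \citet{leeyau}, together with the spectral gap, determines the least boundary up to a constant factor. Sharp entropy inequalities for permutations appear in \citet{bc}. Such inequalities bound $|\partial A|/|A|$ by a multiple of $\log(n!/|A|)$. They cannot be asymptotically sharp at every size, because a singleton and a $1$-coset call for multiples that differ by a factor tending to $2$. Hypercontractivity for functions on $S_n$ that are small on cosets was developed by \citet{fklm}, with isoperimetric applications, and sharpened by \citet{kl}. Our Lemma \ref{lem:sparse} belongs to that theory. Its proof follows their method of coupling with a product space and uses an inequality of \citet{kllm}. It is needed only for Theorem \ref{thm:asymp}.

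\paragraph*{Martingales along masked dynamics}
\citet{cdpr} use score martingales and telescoping sums to bound discretization errors in generative models. They do not consider isoperimetry. Lemma \ref{lem:mart} is the counterpart of their Lemma 5.1.2 for moves that change two masked pairs. Its one-step form is an averaging identity that also underlies the induction of \citet{leeyau}, and Lemma \ref{lem:peel} is a standard splitting estimate. The new step is Lemma \ref{lem:abel}, which turns the failure of the splitting estimate into precisely the hypothesis that the martingale estimate needs.

In summary, the results above settle the coset problem and the asymptotic conjecture, both for the first time as far as we know. They do not give the exact minimum at a general size, where $|\partial L_m|$ depends on all the digits of $m$ in the factorial base.

\section{Proofs}

Both models are treated by the same induction on $|A|$, which has three ingredients.
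\begin{itemize}
\item The score martingale provides a site whose unmasking cuts a small fraction of the edges.
\item Removing the fibres at that site one by one, largest first, gives a sequence of telescoping bounds.
\item If none of these bounds suffices, the fibre sizes have a small second moment. The martingale bound then closes the induction.
\end{itemize}

\subsection{The score along the backward dynamics}

\begin{lemma}\label{lem:mart}
In the setting of Section \ref{sec:mask}, let $N\ge3$. Then $\Ic(\bA_s)/\binom{N-s}2$, $0\le s\le N-2$, is an $(\Fc_s)$-martingale. In particular, there is a free site whose fibres $A_1,\dots,A_p$ satisfy
\begin{equation}\label{eq:site}
e(A)\le\frac N{N-2}\sum_{i=1}^pe(A_i).
\end{equation}
\end{lemma}

\begin{proof}
Given $X$ and $\Fc_s$, the next revealed pair is uniform among the $N-s$ masked pairs. By \eqref{eq:score}, for $s\le N-3$ and $y\sim X$,
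\[
\E[u_{s+1}(X,y)\mid X,\Fc_s]=\frac{N-s-2}{N-s}\,u_s(X,y)
=\frac{\binom{N-s-1}2}{\binom{N-s}2}\,u_s(X,y).
\]
Sum over $y$, condition on $\Fc_s$ and use \eqref{eq:meanscore}. This proves the martingale property.

Given the first chosen site, $\bA_1$ equals each fibre $A_i$ at that site with probability $|A_i|/|A|$. The conditional mean of $\Ic(\bA_1)$ is thus $2\sum_ie(A_i)/|A|$. For some site it is at least $\E\,\Ic(\bA_1)=(1-2/N)\Ic(A)$, which is \eqref{eq:site}.
\end{proof}

\begin{lemma}\label{lem:peel}
Let $A_1,\dots,A_p$ be the fibres of $A$ at a site. Put $B_i=A_i\cup\dots\cup A_p$ and $B_{p+1}=\emptyset$. For every $j\in[p]$,
\[
e(A)\le\sum_{i=1}^j\big(e(A_i)+|B_{i+1}|\big)+e(B_{j+1}).
\]
\end{lemma}

\begin{proof}
By \textbf{P1}, each member of $B_{i+1}$ has at most one neighbour in $A_i$. Hence $e(B_i)-e(B_{i+1})\le e(A_i)+|B_{i+1}|$. Sum over $i\le j$.
\end{proof}

\subsection{Proofs of the sharp bounds}\label{sec:sharp}

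\begin{lemma}\label{lem:abel}
Let $q\ge1$ and $1>a_1\ge\dots\ge a_p>0$. Put $r_i=a_i+\dots+a_p$, $r=r_1$ and
\[
g_i=(1-a_i)\big((q+1)a_i-2r_i\big),\qquad G_j=g_1+\dots+g_j .
\]
If $G_j<0$ for every $j\in[p]$, then $q\sum_ia_i^2\le r\min\{r,q\}$.
\end{lemma}

\begin{proof}
The weights $w_i=a_i/(1-a_i)$ are positive and nonincreasing. Set $w_{p+1}=0$. Since $2\sum_ia_ir_i=r^2+\sum_ia_i^2$, summation by parts gives
\[
q\sum_{i=1}^pa_i^2-r^2=\sum_{i=1}^pw_ig_i=\sum_{j=1}^p(w_j-w_{j+1})G_j\le0 .
\]
Also $q\sum_ia_i^2\le qr$, because $a_i<1$.
\end{proof}

For $k\ge0$, define $\ell_k(m)=d_k-1+m/m_k$. By \eqref{eq:param},
\begin{equation}\label{eq:lines}
\ell_j(m)-\ell_{j-1}(m)=(q_j-1)(1-m/m_j),\qquad j\ge1 .
\end{equation}
Thus $\ell_k(m)=\min_j\ell_j(m)$ whenever $m_k\le m\le m_{k+1}$.

\begin{proposition}\label{prop:main}
Every nonempty $A\subset\X_n$ satisfies $\Ic(A)\le\ell_j(|A|)$ for all $j\ge0$. If $|A|=m_j$ and $\Ic(A)=d_j$ for some $j\ge1$, then $A$ is a face of rank $j$.
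\end{proposition}

\begin{proof}
A singleton is a face of rank $1$ and has average degree $0=\min_j\ell_j(1)$. We argue by induction on $|A|\ge2$. Choose $k\ge1$ with $m_k<|A|\le m_{k+1}$. It suffices to prove $\Ic(A)\le\ell_k(|A|)$.

The smallest face containing $A$ has rank $N\ge k+1$. If $N=k+1$, the claim is \eqref{eq:gap}. Suppose that $N\ge k+2$. Lemma \ref{lem:mart} gives a site with $p\ge2$ fibres, listed so that $|A_1|\ge\dots\ge|A_p|$, for which
\begin{equation}\label{eq:avg}
e(A)\le\Big(1+\frac2k\Big)\sum_{i=1}^pe(A_i).
\end{equation}
We measure sizes in units of $m_k$. Set
\[
q=q_k,\qquad a_i=\frac{|A_i|}{m_k},\qquad r_i=\sum_{l\ge i}a_l,\qquad r=r_1,\qquad \Ec(B)=\frac{2e(B)}{m_k},
\]
with $r_{p+1}=0$. Apply the induction hypothesis with $j=k$ and with $j=k-1$. Every proper subset $B\subset A$, of size $b\,m_k$, then satisfies both
\begin{equation}\label{eq:ih}
\Ec(B)\le\phi(b):=(d_k-1)b+b^2,\qquad \Ec(B)\le\psi(b):=(d_k-q)b+qb^2 .
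\end{equation}
Our goal is $\Ec(A)\le\phi(r)$.

\underline{1. $a_1\ge1$.} Lemma \ref{lem:peel} with $j=1$ gives
\begin{equation}\label{eq:case1}
\Ec(A)\le\phi(a_1)+2r_2+\phi(r_2)=\phi(r)-2r_2(a_1-1)\le\phi(r).
\end{equation}

\underline{2. $a_1<1$, and $G_j\ge0$ for some $j$.} Here $g_i$ and $G_j$ are as in Lemma \ref{lem:abel}. Substituting $r_{i+1}=r_i-a_i$, we find
\[
\phi(r_i)-\phi(r_{i+1})-\psi(a_i)-2r_{i+1}=(q+1)a_i(1-a_i)-2r_i(1-a_i)=g_i .
\]
Hence the bound of Lemma \ref{lem:peel} telescopes:
\[
\Ec(A)\le\sum_{i=1}^j\big(\psi(a_i)+2r_{i+1}\big)+\phi(r_{j+1})=\phi(r)-G_j\le\phi(r).
\]

\underline{3. $a_1<1$, and $G_j<0$ for all $j$.} Put $s=\min\{r,q\}$. By \eqref{eq:ih} and Lemma \ref{lem:abel},
\[
\sum_i\Ec(A_i)\le(d_k-q)r+q\sum_ia_i^2\le r(d_k-q+s).
\]
Moreover $\frac2k(d_k-q+s)\le\frac2kd_k=q-1$, by \eqref{eq:param}. The martingale bound \eqref{eq:avg} now yields
\[
\Ec(A)\le r(d_k-q+s)+r(q-1)=r(d_k-1+s)\le\phi(r).
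\]
This completes the induction.

For the equality statement, let $|A|=m_{k+1}$ with $k\ge1$, and let $\Ic(A)=d_{k+1}=\ell_k(|A|)$. Suppose that $N\ge k+2$, and choose the fibres as above. If $a_1>1$, the last inequality in \eqref{eq:case1} is strict because $r_2>0$, a contradiction. If $a_1\le1$, then $\psi(a_i)\le d_ka_i$ for all $i$, and \eqref{eq:avg} gives
\[
\Ic(A)\le(1+2/k)d_k=d_k+q_k-1<d_k+q_{k+1}-1=d_{k+1},
\]
again a contradiction. So $N=k+1$, and $A$ fills a face of that rank.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main}, \ref{thm:coset} and \ref{thm:match}]
Since $|\partial A|=|A|(d_n-\Ic(A))$, the lower bounds and the uniqueness statements follow from Proposition \ref{prop:main}. For attainment, take a face of rank $k+1$ and the union of $c\le q_{k+1}$ of its fibres at one free site. By \textbf{P1}, this set is regular of degree $d_k+c-1=\ell_k(c\,m_k)$. In $S_n$, the segment $L_{c\,k!}$ has this form.
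\end{proof}

\subsection{Proofs for arbitrary sizes}\label{sec:all}

From now on $\X_n=S_n$. We need the boundary of a general lexicographic segment, and an expansion estimate.

\begin{lemma}\label{lem:lex}
Let $0\le k<n$ and $0\le m<(k+1)!$, and let $\theta_j$ be the fractional part of $m/j!$. Then
\[
|\partial L_m|=m\big(d_n-\ell_k(m)\big)+\sum_{j=1}^k(j-1)\,j!\,\theta_j(1-\theta_j).
\]
\end{lemma}

\begin{lemma}\label{lem:sparse}
For each $t\ge1$ there are constants $C_t,n_t$ with the following property. Let $n\ge n_t$ and $\eps>0$, and suppose that $B\subset S_n$ satisfies $|B\cap\C|\le\eps|\C|$ for every $t$-coset $\C$. Then
\[
|\partial B|\ge(t+1)(n-t)\big(1-C_t\eps^{1/3}\big)|B| .
\]
\end{lemma}

\begin{proof}[Proof of Lemmas \ref{lem:lex} and \ref{lem:sparse}]
See Appendices \ref{app:lex} and \ref{app:sparse}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:factor}]
Put $W=d_n-d_k+1\ge tk+1$. If $t=1$, then $W=n$ and $r\le n/2$. If $t\ge2$, then $W\ge2k+2$ and $r<k+1$. In both cases $1\le r\le W/2$, so Theorem \ref{thm:main} gives
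\[
|\partial A|\ge k!\,r(W-r)\ge k!\max\{W-1,\,rW/2\}\ge k!\,tk\max\{1,r/2\}.
\]
Since $\sum_{j<k}j\cdot j!<k!$, the sum in Lemma \ref{lem:lex} is at most $k\cdot k!/4$. Thus $|\partial L_{|A|}|\le|\partial A|+k\cdot k!/4$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:asymp}]
The minimum is at most $1$. Suppose that for some $\delta>0$ and infinitely many $n$ there is a nonempty proper subset $A\subset S_n$ with $|\partial A|\le(1-\delta)|\partial L_{|A|}|$. Passing to complements, we may assume that $|A|\le n!/2$. Define $k,t,r$ as in Theorem \ref{thm:factor}. That theorem shows that $rt$ is bounded. Along a subsequence, $t$ is therefore constant and $1\le r\le R$ for a constant $R$. Let $\theta$ be the fractional part of $r$. Lemma \ref{lem:lex} gives
\begin{equation}\label{eq:lexasymp}
\frac{|\partial L_{|A|}|}{n\,k!}=tr+\theta(1-\theta)+o(1).
\end{equation}

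Fix $\eps>0$. As long as what remains of $A$ has density greater than $\eps$ in some $t$-coset $\C_i$, remove its whole intersection $A_i$ with that coset. This produces pieces $A_1,\dots,A_p$ with $p\le R/\eps$, and a remainder $B$ to which Lemma \ref{lem:sparse} applies. The later pieces and $B$ avoid $\C_i$, so by \textbf{P1} each of their members has at most one neighbour in $A_i$. Hence
\[
|\partial A|\ge\sum_{i=1}^p|\partial A_i|+|\partial B|-2p|A| .
\]
Put $a_i=|A_i|/k!\le1$. Theorem \ref{thm:main}, with $k-1$ in place of $k$, gives
\[
|\partial A_i|\ge|A_i|\,(d_n-d_{k-1}+1-ka_i)\ge|A_i|\big((t+1-a_i)n-O_t(1)\big).
\]
By convexity, $\sum_ia_i^2\le\lfloor r\rfloor+\theta^2=r-\theta(1-\theta)$. Adding the bound of Lemma \ref{lem:sparse}, we obtain
\begin{align*}
\frac{|\partial A|}{n\,k!}&\ge(t+1)r-\sum_ia_i^2-(t+1)RC_t\eps^{1/3}-o(1)\\
&\ge tr+\theta(1-\theta)-(t+1)RC_t\eps^{1/3}-o(1).
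\end{align*}
Since $tr\ge1$, for small $\eps$ this and \eqref{eq:lexasymp} contradict the choice of $A$.
\end{proof}

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma \ref{lem:lex}}\label{app:lex}

Put $\Phi_k(m)=m\,\ell_k(m)$. We show by induction on $k$ that $\Phi_k(m)-2e(L_m)$ equals the stated sum. For $k=0$ we have $m=0$, and both vanish. For $k\ge1$, write $m=c\,k!+m'$ with $0\le m'<k!$. The segment $L_m$ lies in a face of rank $k+1$. It consists of $c$ full fibres and a copy of $L_{m'}$ in the next fibre. By \textbf{P1},
\[
2e(L_m)=c\,k!\,(d_k+c-1)+2cm'+2e(L_{m'}).
\]
Expanding the square gives in the same way $\Phi_k(m)=c\,k!\,(d_k+c-1)+2cm'+\Phi_k(m')$. Subtracting and using \eqref{eq:lines},
\[
\Phi_k(m)-2e(L_m)=(k-1)\,k!\,\theta_k(1-\theta_k)+\Phi_{k-1}(m')-2e(L_{m'}).
\]
For $j<k$, the numbers $m/j!$ and $m'/j!$ have the same fractional part, so the induction hypothesis applies. \qed

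\subsection{Proof of Lemma \ref{lem:sparse}}\label{app:sparse}

We use two known results. First, $L^2(S_n)=\bigoplus_{\lambda\vdash n}U_\lambda$, where the isotypic components $U_\lambda$ are pairwise inequivalent irreducible representations of $S_n\times S_n$. The Laplacian acts on $U_\lambda$ as a scalar. This scalar decreases as $\lambda$ rises in the dominance order, and equals $s(n-s+1)$ for $\lambda=(n-s,s)$; see \citet{ds}. Let $P$ be the projection onto the sum of the $U_\lambda$ with $\lambda_1\ge n-t$, and put $b=|B|/n!$. For $n\ge2t+2$, all the other partitions are dominated by $(n-t-1,t+1)$. Thus
\[
|\partial B|/n!\ge(t+1)(n-t)\big(b-\|P\1_B\|_2^2\big),
\]
and it remains to prove that $\|P\1_B\|_2^2\le C_t\eps^{1/3}b$.

Second, let $Z$ be uniform on $[n]^n$. Write $\E_i$ for averaging over $Z_i$, and $D_J=\prod_{i\in J}(I-\E_i)$. Call $G$ homogeneous of degree $s$ if its Efron--Stein decomposition involves only sets of $s$ coordinates. For such $G$, the global hypercontractive inequality of \citet{kllm} gives, with an absolute constant $C_0$,
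\begin{equation}\label{eq:kllm}
\|G\|_4^4\le C_0^s\sum_{J\subset[n]}\E\Big[\E\big[(D_JG)^2\mid Z_J\big]^2\Big].
\end{equation}

Call a position $i$ \emph{lonely} if $Z_j\ne Z_i$ for all $j\ne i$. Given $Z$, let $Y$ be uniform among the permutations with $Y(i)=Z_i$ at all lonely positions. The law of $(Z,Y)$ is invariant under relabelling positions and values, so $Y$ is uniform on $S_n$. Define $Kg(Z)=\E[g(Y)\mid Z]$, and let $\Pi$ be the projection onto degrees at most $t$ in $L^2([n]^n)$. The operator $K^*\Pi K$ commutes with $S_n\times S_n$. It therefore acts on each $U_\lambda$ as a scalar $c_\lambda\ge0$.

\underline{1. A lower bound on $c_\lambda$.} Clearly $c_{(n)}=1$. Let $\lambda_1=n-s$ with $1\le s\le t$. Take the polytabloid of a tableau of shape $\lambda$ whose first $\lambda_2$ columns contain $1,\dots,s+\lambda_2$. A tabloid is determined by its $s$ entries below the first row. So the polytabloid defines a nonzero $g\in U_\lambda$ of the form $g(x)=h(x(1),\dots,x(s))$, where $h:[n]^s\to\{-1,0,1\}$ is supported on tuples of distinct elements of $[2s]$. Put $\tilde g(Z)=h(Z_1,\dots,Z_s)$ and $H=\sum_zh(z)^2$. Then
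\[
\|\tilde g\|_2^2=Hn^{-s},\qquad\|g\|_2^2=(1+o(1))Hn^{-s}.
\]
Condition on $Z_{[s]}=z$ with $h(z)\ne0$. With probability $(1-s/n)^{n-s}\to\mathrm e^{-s}$, all positions in $[s]$ are lonely, and then $g(Y)=h(z)$. If $i\le s$ is not lonely, then given $Z$ the value $Y(i)$ is uniform on a set containing every value missed by $Z$. The number of missed values tends to infinity in probability. Hence the event that $i$ is not lonely and $Y(i)\in[2s]$ has probability $o(1)$. It follows that $\langle Kg,\tilde g\rangle=(\mathrm e^{-s}+o(1))Hn^{-s}$. As $\Pi\tilde g=\tilde g$, the Cauchy--Schwarz inequality gives
\[
c_\lambda=\frac{\|\Pi Kg\|_2^2}{\|g\|_2^2}\ge\frac{\langle Kg,\tilde g\rangle^2}{\|g\|_2^2\|\tilde g\|_2^2}=\mathrm e^{-2s}+o(1).
\]
Set $F=K\1_B$, so that $0\le F\le1$ and $\E F=b$. For $n$ large in terms of $t$, we have shown that
\begin{equation}\label{eq:transfer}
\|P\1_B\|_2^2\le2\mathrm e^{2t}\|\Pi F\|_2^2 .
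\end{equation}

\underline{2. Restrictions of $F$.} Let $|J|\le t$ and $z\in[n]^J$, and let $V$ be the set of values of $z$. Given $Z_J=z$, the law of $Y$ is invariant under permutations of the positions outside $J$ and of the values outside $V$. It is therefore a mixture of uniform laws on the orbits of that group. An orbit consists of the permutations with a given set $M$ of pairs in $J\times V$. By a union bound, it occupies a fraction at least $1-t^2/(n-t)\ge1/2$ of the $|M|$-coset defined by $M$, for large $n$. That coset is a disjoint union of $t$-cosets, so $B$ has density at most $\eps$ in it. Consequently
\begin{equation}\label{eq:restr}
\E[F^2\mid Z_J=z]\le\E[F\mid Z_J=z]\le2\eps .
\end{equation}

\underline{3. The low-degree part of $F$.} Let $G$ be the homogeneous part of $F$ of degree $s\le t$. If $|J|>s$, then $D_JG=0$. If $|J|\le s$, then $(D_JG)(z,\cdot)$ is the part of degree $s-|J|$ of $(D_JF)(z,\cdot)$. The latter is a signed sum of $2^{|J|}$ averages of restrictions $F(z',\cdot)$ with $z'\in[n]^J$. By \eqref{eq:restr},
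\[
\E[(D_JG)^2\mid Z_J]\le2\cdot4^s\eps .
\]
Since $\sum_J\|D_JG\|_2^2=2^s\|G\|_2^2$, inequality \eqref{eq:kllm} yields $\|G\|_4^4\le2(8C_0)^s\eps\|G\|_2^2$. By H\"older's inequality, $\|G\|_2^2=\langle G,F\rangle\le\|G\|_4\,b^{3/4}$. Together these give
\[
\|G\|_2^2\le\big(2(8C_0)^s\eps\big)^{1/3}b .
\]
Sum over $0\le s\le t$ and apply \eqref{eq:transfer}. \qed

\begin{thebibliography}{99}

\bibitem[Ben Efraim(2009)]{benefraim}
L.~Ben Efraim. \emph{Isoperimetric inequalities, Poincar\'e inequalities and concentration inequalities on graphs}. PhD thesis, Hebrew University of Jerusalem, 2009.

\bibitem[Bristiel and Caputo(2021)]{bc}
A.~Bristiel and P.~Caputo. Entropy inequalities for random walks and permutations. arXiv:2109.06009, 2021.

\bibitem[Conforti et~al.(2025)]{cdpr}
G.~Conforti, A.~Durmus, L.-T.-N.~Pham and G.~Raoul. Non-asymptotic convergence of discrete diffusion models: masked and random walk dynamics. arXiv preprint, December 2025.

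\bibitem[Diaconis and Holmes(2002)]{dh}
P.~Diaconis and S.~Holmes. Random walks on trees and matchings. \emph{Electron. J. Probab.}, 7, paper no.~6, 2002.

\bibitem[Diaconis and Shahshahani(1981)]{ds}
P.~Diaconis and M.~Shahshahani. Generating a random permutation with random transpositions. \emph{Z. Wahrsch. Verw. Gebiete}, 57:159--179, 1981.

\bibitem[Ellis et~al.(2015)]{eff15}
D.~Ellis, Y.~Filmus and E.~Friedgut. A quasi-stability result for dictatorships in $S_n$. \emph{Combinatorica}, 35:573--618, 2015.

\bibitem[Ellis et~al.(2017)]{eff17}
D.~Ellis, Y.~Filmus and E.~Friedgut. Low-degree Boolean functions on $S_n$, with an application to isoperimetry. \emph{Forum Math. Sigma}, 5:e23, 2017.

\bibitem[Filmus et~al.(2024)]{fklm}
Y.~Filmus, G.~Kindler, N.~Lifshitz and D.~Minzer. Hypercontractivity on the symmetric group. \emph{Forum Math. Sigma}, 12:e6, 2024.

\bibitem[Harper(1964)]{harper}
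L.~H. Harper. Optimal assignments of numbers to vertices. \emph{J. Soc. Indust. Appl. Math.}, 12:131--135, 1964.

\bibitem[Hart(1976)]{hart}
S.~Hart. A note on the edges of the $n$-cube. \emph{Discrete Math.}, 14:157--163, 1976.

\bibitem[Keevash and Lifshitz(2023)]{kl}
P.~Keevash and N.~Lifshitz. Sharp hypercontractivity for symmetric groups and its applications. arXiv preprint, 2023.

\bibitem[Keevash et~al.(2023)]{kllm}
P.~Keevash, N.~Lifshitz, E.~Long and D.~Minzer. Forbidden intersections for codes. \emph{J. London Math. Soc.}, 108:2037--2083, 2023.

\bibitem[Lee and Yau(1998)]{leeyau}
T.-Y. Lee and H.-T. Yau. Logarithmic Sobolev inequality for some models of random walks. \emph{Ann. Probab.}, 26:1855--1873, 1998.

\bibitem[Lindsey(1964)]{lindsey}
J.~H. Lindsey. Assignment of numbers to vertices. \emph{Amer. Math. Monthly}, 71:508--516, 1964.

\end{thebibliography}

\end{document}
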